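# One tail of one distribution determines a nondegenerate polynomial model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hidden random vector $x$ with density proportional to $e^{-V}$, where $V$ is a polynomial with positive definite leading form, and one observed polynomial $q(x)$. When both are quadratic, $q(x)$ is a generalized chi-square variable. We exclude linear functions of a normal vector, and impose three explicit nondegeneracy conditions that hold outside a proper algebraic set. Among such models, we prove that the distribution of $q(x)$ determines the dimension, both degrees, and the pair $(V,q)$ up to an affine change of coordinates. It is enough to know the shape of the pdf on one interval of positive probability, or the full asymptotic expansion of one tail, or the moments. In particular, within this class, the marginal of one coordinate determines the joint density up to an affine change of the other coordinates.

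## 1. Introduction

A *polynomial model* is a pair of real polynomials in $d\ge1$ variables, which specify a hidden vector and an observed number:
$$x\sim \frac{e^{-V(x)}\,dx}{\int e^{-V}},\qquad s=q(x).$$
Here $q$ has degree $D\ge1$ and leading form $Q$, and $V$ has even degree $E\ge2$ and positive definite leading form $U$. We write $q_j$ and $V_j$ for the homogeneous parts of degree $j$. Throughout we exclude $(D,E)=(1,2)$, where $q(x)$ is normal in every dimension. So $D+E\ge4$.

Such distributions arise as test statistics, as outputs of polynomial generative networks, and as marginals of exponential families. In statistical physics, minus the log pdf of $q(x)$ is the free-energy profile of the potential $V$ along the coordinate $q$. We call a tail *finite* if the support ends on that side, and *infinite* otherwise.

The case $D=E=2$ gives the generalized chi-square distribution. Das [1] derives approximations for both kinds of tail there, and asks which pairs of a multinormal and a quadratic produce a given distribution. Apart from unused coordinates, they differ by an affine map. Accordingly, we call two models *equivalent* if
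$$q'=q\circ T,\qquad V'=V\circ T+\text{const}$$
for an invertible real affine map $T$.

In higher degree the distribution need not determine the model, as Grünbaum [2] showed for cubics of a bivariate normal. A simple example is $x_1^3-3x_1x_2^2$ and $x_1^3+x_1x_2^2$, which are $\rho^3\cos3\theta$ and $\rho^3\cos\theta$ in polar coordinates. Several positive results are known. Li and Dou [3] treat structured polynomial networks with normal input. Chen et al. [4] recover smoothed quadratic maps, and smoothed low-rank maps of odd degree, from many jointly observed outputs. Assaad [5] recovers any polynomial from its mixed moments at correlated copies of a normal vector. These results take the hidden vector to be normal or rotation-invariant, and they use moments of the whole distribution.

In this paper the hidden density, its dimension and both degrees are unknown, and we observe only a piece of one scalar distribution. We show that this determines the model among all nondegenerate ones. Section 2 gives the conditions and the results. In sections 3–5 we construct a differential system for the pdf and prove that it is irreducible, so that any piece of the pdf determines the system. In section 6 we recover the model from the system, and in section 7 we apply this to each kind of data.

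The system is a Gauss–Manin system, and its description by lattices and saddle points follows Brieskorn [6], Pham [7] and Sabbah [8]. Koyama and Takemura [9] use differential systems of this kind to compute generalized chi-square probabilities. The idea of recovering a polynomial from a filtered module comes from Torelli theorems such as Donagi's [10].

## 2. Mapping back to the model

### 2.1 Nondegenerate models

First consider $V=\lvert x\rvert^2/2$ and $q=\sum_j w_j(x_j-\sqrt{\lambda_j})^2+m$, with distinct positive weights and all $\lambda_j>0$. The level sets of $U$ and $Q$ touch along the coordinate axes, and the two halves of axis $j$ have the associated terms
$$s^{-1/2}\exp\left(-s/2w_j\pm\sqrt{\lambda_js/w_j}\right).$$
Up to a constant, the largest of these $2d$ terms is the infinite-tail approximation of [1]. The others are invisible in the tail expansion, but we will see that it determines them.

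In general, let $Y$ be the set of complex critical points of $U$ on the hypersurface $\{Q=1\}$. By Euler's identity, each $y\in Y$ satisfies
$$\nabla U(y)=\tau_y\nabla Q(y),\qquad \tau_y=E\,U(y)/D.$$
We call the model **nondegenerate** if the following hold.

- **(N1)** The complex critical points of $q$ have invertible Hessians and distinct values.
- **(N2)** The vectors $\nabla Q$ and $\nabla U$ are linearly independent at every nonzero complex zero of $Q$, and every $y\in Y$ is a nondegenerate critical point of $U$ on $\{Q=1\}$.
- **(N3)** The pairs $\big(U(y),\ V_{E-1}(y)-\tau_y\,q_{D-1}(y)\big)$, $y\in Y$, are distinct.

Then $Y$ is finite. It contains a point with $U(y)\ne0$, obtained by minimizing $U$ on the real set $\{\lvert Q\rvert=1\}$ and rescaling. The conditions are unchanged by affine maps and by $q\mapsto-q$.

**Theorem 1.** *Let $(V,q)$ and $(V',q')$ be nondegenerate models, of any dimensions and degrees, with hidden vectors $x$ and $x'$. Suppose that one of the following holds, where $C>0$ is a constant.*

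*(a) On some open interval of positive probability, the pdf of $q(x)$ is $C$ times the pdf of $q'(x')$.*

*(b) Both upper tails are infinite, and for every $n$,*
$$\frac{\Pr(q(x)>s)}{\Pr(q'(x')>s)}=C+O(s^{-n})\qquad(s\to\infty).$$

*(c) Both lower tails end at the same finite point $m$, and for every $n$,*
$$\frac{\Pr(q(x)<m+\epsilon)}{\Pr(q'(x')<m+\epsilon)}=C+O(\epsilon^{n})\qquad(\epsilon\downarrow0).$$

*(d) All moments of $q(x)$ and $q'(x')$ agree.*

*Then the models have the same dimension and degrees, and are equivalent.*

Replacing $q,q'$ by $-q,-q'$ covers the opposite tails. Taking both polynomials to be the first coordinate gives:

**Corollary 2.** *Let $(V,x_1)$ and $(V',x_1)$ be nondegenerate models, with $V$ and $V'$ of degree at least 4. If their first marginals are proportional on an interval, then $V'=V\circ T+\mathrm{const}$ for an invertible affine map $T$ that preserves the first coordinate.*

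For $d=2$ and $q=x_1$, the model is nondegenerate whenever $U(1,\cdot)$ has $E-1$ distinct critical values. For example,
$$U=40x_1^4-12x_1^2x_2^2+4x_1x_2^3+3x_2^4$$
has the critical values $8$, $35$ and $40$, so every $V$ with this leading form qualifies.

When the whole distribution is known, we can also rule out degenerate competitors of the same size.

**Corollary 3.** *Fix $d$, $D$ and $E$. For almost every model of this dimension and these degrees, every other such model with the same distribution of $q(x)$, degenerate or not, is equivalent to it.*

### 2.2 Almost every model is nondegenerate

The conditions define a constructible set of complex coefficients. We show that it is dense, so that it contains the complement of a proper algebraic set.

First perturb $Q$ to be nonsingular, so that $q$ has $(D-1)^d$ critical points counted with multiplicity. By Sard's theorem, adding a small generic linear form makes them nondegenerate. Adding a further linear form $\ell$ moves the value at a critical point $z$ by $\ell(z)$ to first order, which separates the values. This gives (N1).

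Next perturb $U$. If the first part of (N2) fails at $y$, then Euler's identity gives $U(y)=0$, so $\{Q=U=0\}$ is singular at $y$. Bertini's theorem excludes this for generic $U$. The differentials of forms of degree $E$ span the cotangent space at every nonzero point, so Sard's theorem gives the second part.

Finally, a perturbation $\dot U$ moves the critical value $U(y)$ by $\dot U(y)$ to first order. This separates two points $y\ne\tilde y$ unless $\tilde y=\zeta y$ with $\zeta^E=1$. In that case $\zeta^{E-1}\ne1$, and perturbing $V_{E-1}$ separates the second entries in (N3).

In sections 3–6 all models are nondegenerate.

## 3. Polynomials along the rays

Let $\mathfrak b\subset\mathbb C[x]$ be the ideal generated by the minors $\partial_iQ\,\partial_jU-\partial_jQ\,\partial_iU$, and let $R=\mathbb C[x]/\mathfrak b$. By (N2), the zero set of $\mathfrak b$ is the union of the lines through the points of $Y$, and $R$ is a finite $\mathbb C[s]$-module with $s$ acting as $Q$.

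We use the Eagon–Northcott theorem [11, §A2.6]: if the $2\times2$ minors of a $2\times d$ matrix over a polynomial ring generate an ideal of height $d-1$, then the Eagon–Northcott complex resolves the quotient ring, which is Cohen–Macaulay. This applies to $R$. (For $d=1$, simply $R=\mathbb C[x]$.) By (N2), $R$ is reduced away from the origin, and hence it is reduced. Therefore:

$$\text{A form that vanishes on }Y\text{ lies in }\mathfrak b,\text{ and is zero if its degree is below }D+E-2.\tag{1}$$

Introduce variables $t$ and $r$, with $s=r^D$. Give $x_j$ and $r$ weight 1, and $t$ weight $E-D$. The *symbol* of a polynomial $P(x,t)$ is
$$\big(P(ry,\,r^{E-D}\tau_y)\big)_{y\in Y}\in\mathbb C[r,r^{-1}]^Y.$$
Call $S\subset Y$ a *set of rays* if it is stable under multiplication by the $D$-th roots of unity. Let $\Omega_k(S)$ consist of the restrictions to $S$ of symbols of polynomials of degree at most $k$ in $t$. In particular $\Omega_0(Y)=R$.

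Each $\Omega_k(S)$ is a finitely generated, graded, torsion-free $\mathbb C[s]$-module, so it has a homogeneous basis. The components at $y$ and $\zeta y$ are related by $r\mapsto\zeta r$, so its rank is at most $\lvert S\rvert$. Since polynomials separate points, it spans $\mathbb C(r)^S$ over $\mathbb C(r)$. So a basis has $\lvert S\rvert$ elements and nonzero determinant. We write $\deg\Omega_k(S)$ for the sum of their weights, which is the degree of that determinant in $r$. Put
$$\kappa=d-D-(d-1)E/2.$$

**Lemma 4.** *If $d\ge2$ and $S$ is a nonempty set of rays, then*
$$\deg\Omega_0(S)+\deg\Omega_{d-2}(S)+2\kappa\lvert S\rvert\le0,$$
*and equality is possible only for $S=Y$.*

*Proof.* Write $\Omega=\Omega_{d-2}(Y)$. The graded canonical module of $R$ is $\operatorname{Hom}_{\mathbb C[s]}(R,\mathbb C[s]\,ds)$, where $ds$ has weight $D$ [12, §3.6]. Dualizing the last map of the Eagon–Northcott complex presents this $R$-module by generators $\varepsilon_0,\dots,\varepsilon_{d-2}$ and relations $(\partial_jQ)\varepsilon_{i+1}=(\partial_jU)\varepsilon_i$. The weight of $\varepsilon_i$ is
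$$d-(i+1)(D-1)-(d-1-i)(E-1)=2\kappa+D+i(E-D).$$

Sending $\varepsilon_i$ to the symbol of $t^i$ gives a surjection onto $\Omega$. Both modules are free of rank $\lvert Y\rvert$ over $\mathbb C[s]$, so this is an isomorphism. We obtain a perfect $\mathbb C[s]$-bilinear pairing
$$\beta:R\times\Omega\to\mathbb C[s].$$
It satisfies $\beta(pa,b)=\beta(a,pb)$ for $p\in R$, and for homogeneous $a,b$ its value has weight $\operatorname{wt}a+\operatorname{wt}b+2\kappa$.

Let $J$ be the kernel of $R\to\Omega_0(S)$. An element $b$ is orthogonal to $J$ exactly when $Jb=0$, that is, when $b$ vanishes outside $S$. So the submodule $\Omega^S$ of such elements is dual to $\Omega_0(S)$, and
$$\deg\Omega_0(S)+\deg\Omega^S+2\kappa\lvert S\rvert=0.$$
Restriction embeds $\Omega^S$ in $\Omega_{d-2}(S)$, with a determinant that is a polynomial in $s$. Hence $\deg\Omega_{d-2}(S)\le\deg\Omega^S$, which proves the inequality.

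If equality holds, these two modules coincide, so multiplication by the indicator $1_S$ preserves $\Omega$. Then $b\mapsto\beta(1,1_Sb)$ equals $\beta(a,\cdot)$ for some $a\in R$. Since $1_S\in\mathbb C(s)\otimes R$, perfectness gives $a=1_S$. But the elements of $R$ of weight zero are constants, so $S=Y$. ∎

## 4. A differential system for the pdf

### 4.1 Integrating by parts

Normalize $V$ so that $\int e^{-V}=1$. For a polynomial $P(x)$, let $p_P(s)$ be the density of the image of $Pe^{-V}dx$ under $q$. Thus $p_1$ is the pdf of $q(x)$.

Let $\mathcal A$ be the Weyl algebra generated by $s$ and $t=-d/ds$, so that $st-ts=1$. Define
$$\widetilde M=\mathbb C[x,t]\Big/\sum_j\delta_j\,\mathbb C[x,t],\qquad \delta_j=\partial_j-\partial_jV+t\,\partial_jq.$$
This is an $\mathcal A$-module, with $t$ acting by multiplication and $s$ acting as $q+\partial/\partial t$. Both operators commute with the $\delta_j$. Integration by parts shows that
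$$t^kP\mapsto(-d/ds)^kp_P\tag{2}$$
is a homomorphism from $\widetilde M$ to the distributions on $\mathbb R$.

Our differential system is $N=\mathbb C(s)\otimes_{\mathbb C[s]}\widetilde M$. Let $M$ be the image of $\widetilde M$ in $N$, and let $M_k$ be the image of the polynomials of degree at most $k$ in $t$. Each $M_k$ is a $\mathbb C[s]$-module. We use the same notation for a polynomial and its class.

### 4.2 At the critical values

Let $\mathfrak a=(\partial_1q,\dots,\partial_dq)\subset\mathbb C[x]$. By (N1), this is the ideal of the finite set of critical points of $q$. For any polynomial vector field $A$, the relations of $\widetilde M$ give
$$t\,A\cdot\nabla q=A\cdot\nabla V-\operatorname{div}A.\tag{3}$$
In particular $t\mathfrak a\subset M_0$.

For each critical value $c$, choose a polynomial $P_c$ that equals 1 at the corresponding critical point and vanishes to third order at the others. Then $(q-c)P_c\in\mathfrak a^2$, so $(q-c)P_c=A\cdot\nabla q$ with all $A_j\in\mathfrak a$.

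Differentiate this identity twice at any critical point. If $H$ is the Hessian of $q$ there and $B$ is the Jacobian matrix of $A$, we get $P_cH=HB+B^{\mathsf T}H$. Hence $\operatorname{div}A=\frac d2P_c$ at every critical point, and (3) gives
$$t(s-c)P_c\in-\tfrac d2P_c+\mathfrak a.\tag{4}$$
For $k\ge1$, it follows that $M_k/M_{k-1}$ is spanned by the elements $t^kP_c$, and that
$$(s-c)\,t^kP_c\in\left(k-\tfrac d2\right)t^{k-1}P_c+t^{k-1}\mathfrak a\ \subset M_{k-1}.\tag{5}$$

### 4.3 In the infinite tail

For each $y\in Y$ we form the saddle-point expansion of
$$\iint P(x,t)\,e^{t(q(x)-s)-V(x)}\,dx\,dt.$$
Put $s=r^D$, $u=1/r$ and $\xi=(\xi_x,\xi_t)=(x/r,\ t/r^{E-D})$. The exponent becomes $r^E\Phi(\xi,u)$, where $\Phi$ is a polynomial and
$$\Phi(\xi,0)=\xi_t\,(Q(\xi_x)-1)-U(\xi_x).$$
By (N2), $(y,\tau_y)$ is a nondegenerate critical point of $\Phi(\cdot,0)$. It continues to a critical point $\xi_y(u)$ given by a power series. Write $r^E\Phi(\xi_y(u),u)=-\psi_y(r)+O(1)$, where
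$$\psi_y(r)=U(y)\,r^E+\big(V_{E-1}(y)-\tau_yq_{D-1}(y)\big)r^{E-1}+\cdots$$
is a polynomial without constant term. By (N3) the $\psi_y$ are distinct.

Now substitute $\xi=\xi_y(u)+u^{E/2}z$. The total Jacobian is $r^\kappa$. The integrand becomes $e^{-\psi_y}$ times a Gaussian factor in $z$ times a Laurent series in $u$ with polynomial coefficients. Integrate it term by term using Wick's formula, which is algebraic and so makes sense for complex Hessians.

Call the resulting formal series $I_y(P)$. Normalize it by a constant so that, for $P$ of weight $n$,
$$I_y(P)=e^{-\psi_y}\,r^{\kappa+n}\big(P(y,\tau_y)+O(1/r)\big).\tag{6}$$
Wick integration kills total derivatives and allows differentiation under the integral sign. So $I_y$ is an $\mathcal A$-homomorphism on $\widetilde M$, and it extends to $N$. For $\zeta^D=1$, replacing $r$ by $\zeta r$ turns $I_y$ into a multiple of $I_{\zeta y}$, so these two maps have the same kernel.

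We write $\langle v\rangle_y=I_y(v)/I_y(1)$, and let $K$ be the field of formal Puiseux series in $1/s$.

**Lemma 5.**

*(i) Every nonzero $v\in M_0$ is represented by a polynomial whose degree equals the largest power of $r$ in the series $\langle v\rangle_y$, $y\in Y$.*

*(ii) Each $M_k$ is finitely generated over $\mathbb C[s]$ and spans $N$. The maps $I_y$ give an isomorphism of differential modules*
$$K\otimes N\cong\bigoplus_{y\in Y}e^{-\psi_y}K,\tag{7}$$
*and the summands are pairwise non-isomorphic.*

*Proof.* For $A\in\mathbb C[x]$, the relation $\delta_j(A\partial_iq)-\delta_i(A\partial_jq)=0$ reads
$$A(\partial_iq\,\partial_jV-\partial_jq\,\partial_iV)=\partial_iq\,\partial_jA-\partial_jq\,\partial_iA.$$
So a polynomial whose leading form lies in $\mathfrak b$ equals, in $M_0$, one of lower degree. By (1), the leading form of a representative of least degree does not vanish on all of $Y$. With (6), this proves (i).

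By the same reduction and induction on the degree, lifts of a homogeneous basis of $R$ generate $M_0$ over $\mathbb C[s]$. By section 4.2 each $M_k/M_0$ is finite-dimensional. So each $M_k$ is finitely generated and spans $N$, and $\dim N\le\lvert Y\rvert$. By (6), the matrix of the $I_y$ on these lifts has nonzero determinant, which proves (7).

An isomorphism $e^{-\psi}K\cong e^{-\tilde\psi}K$ would make $\frac d{ds}(\psi-\tilde\psi)$ the logarithmic derivative of an element of $K$, and hence $O(1/s)$. For sums of positive powers of $s$, this forces $\psi=\tilde\psi$. ∎

## 5. Irreducibility of the system

We now show that no subsystem can be split off. The method is to count the degree of a Wronskian in two ways, as in Fuchs' relation. The critical values give a lower bound, and the rays give an upper bound.

**Proposition 6.**

*(i) The differential module $N$ is irreducible over $\mathbb C(s)$.*

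*(ii) For $k\ge1$, multiplication by $t$ is a bijection $M_k/M_{k-1}\to M_{k+1}/M_k$.*

*(iii) $M=\mathcal A\cdot1$.*

*Proof.* Let $W\ne N$ be a differential submodule, and put $S=\{y:I_y(W)=0\}$. This is a set of rays. The summands in (7) are simple and pairwise non-isomorphic, so $K\otimes W$ is the sum of those outside $S$. Thus $\dim N/W=\lvert S\rvert>0$.

Let $L_k$ be the image of $M_k$ in $N/W$. It is a free $\mathbb C[s]$-module of rank $\lvert S\rvert$. For a basis $(e_i)$ of $L_k$, define $n_k$ by
$$\Delta_k=\det\big(I_y(e_i)\big)_{y\in S,\,i}=e^{-\sum_{S}\psi_y}\,r^{n_k}\big(a+O(1/r)\big),\qquad a\neq0.$$

For $k\ge1$ put $\nu_k=\dim L_k/L_{k-1}$. By (5), the nonzero classes of the $t^kP_c$ in $L_k/L_{k-1}$ are eigenvectors of $s$ with distinct eigenvalues, so they form a basis. Multiplication by $t$ maps each of these quotients onto the next, so $\nu_1\ge\nu_2\ge\cdots$. Also $\Delta_{k-1}/\Delta_k$ is a polynomial in $s$ of degree $\nu_k$, so
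$$n_k=n_{k-1}-D\nu_k.\tag{8}$$

*Counting at the critical values.* Take a basis $(e_i)$ of $L_{k-1}$, and let $c$ run over the $\nu_k$ values with $t^kP_c\notin L_{k-1}$. Write
$$te_i\equiv\sum_c a_{ic}\,t^kP_c\pmod{L_{k-1}},\qquad (s-c)\,t^kP_c=\sum_i b_{ci}(s)\,e_i,$$
with constants $a_{ic}$ and polynomials $b_{ci}$. The matrix of $t$ in this basis has at most simple poles, at these values $c$. The residue of its trace at $c$ is $\sum_i a_{ic}b_{ci}(c)$.

Apply $t$ to the second equation and reduce modulo $L_{k-1}$. By (5) the left side becomes $(k-d/2)\,t^kP_c$. On the right side, the coefficient of $t^kP_c$ is that residue. So each residue equals $k-d/2$. Since $t=-d/ds$, Liouville's formula gives
$$\frac{d}{ds}\log\Delta_{k-1}=\text{a polynomial}+\sum_c\frac{d/2-k}{s-c}.$$
Comparing coefficients of $1/s$, we obtain
$$n_{k-1}=D\,(d/2-k)\,\nu_k.\tag{9}$$
For $d\ge2$ this yields
$$n_0+n_{d-2}=D\,(d/2-1)(\nu_1-\nu_{d-1})\ge0.\tag{10}$$

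*Counting along the rays.* Choose weighted-homogeneous polynomials, of degree at most $k$ in $t$, whose symbols form a basis of $\Omega_k(S)$. The determinant of their images under the $I_y$, $y\in S$, is $\Delta_k$ times a polynomial in $s$. By (6) it is nonzero, and its leading power of $r$ is $\kappa\lvert S\rvert+\deg\Omega_k(S)$. Hence
$$n_k\le\kappa\lvert S\rvert+\deg\Omega_k(S).$$

For $d\ge2$, Lemma 4 now gives $n_0+n_{d-2}\le0$, strictly unless $S=Y$. By (10), we must have $S=Y$, and equality holds in (10). For $d=1$, the only nonempty set of rays is $Y$. So $W=0$, which proves (i).

For (ii), take $W=0$. Equations (8) and (9) give
$$(d/2-k-1)(\nu_{k+1}-\nu_k)=0.$$
So the sequence $\nu_k$ could drop only at $k=d/2-1$, with $d\ge4$. Equality in (10) says that $\nu_1=\nu_{d-1}$, which excludes this. The maps in (ii) are therefore surjections between spaces of the same finite dimension.

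For (iii), suppose that $M/\mathcal A\cdot1\ne0$. This module is finitely generated over $\mathcal A$, and by (i) it is $\mathbb C[s]$-torsion. A simple quotient of it contains an eigenvector of $s$, so it is isomorphic to $\mathcal A/\mathcal A(s-c_0)$ for some $c_0$. This is $\mathbb C[t]$ with $s$ acting as $c_0+d/dt$. Let $\ell:M\to\mathbb C[t]$ be the quotient map.

The space $\ell(M_0)$ is nonzero and finite-dimensional. Let $n\ge0$ be the largest degree in it. Since $t\mathfrak a\subset M_0$, the elements of $\ell(\mathfrak a)$ have degree below $n$, so some $\ell(P_c)$ has degree $n$. Since $(s-c)P_c\in\mathfrak a$, we must have $c=c_0$. Comparing coefficients of $t^n$ in (4) now gives $n=-d/2$, a contradiction. ∎

## 6. Recovering the model

In this section we prove the following statement. Primes refer to a second model.

**Proposition 7.** *Consider two nondegenerate models. Suppose that $\widetilde M$ and $\widetilde M'$ have homomorphisms to one $\mathcal A$-module that send $1$ to the same element, and that no nonzero polynomial in $s$ kills this element. Then the models are equivalent.*

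After tensoring with $\mathbb C(s)$, both homomorphisms remain nonzero. By Proposition 6(i) they are injective, and each image is the differential module generated by the common element. So there is an isomorphism
$$\varphi:N\to N',\qquad\varphi(1)=1.$$
By Proposition 6(iii), it maps $M$ onto $M'$ by the rule $a\cdot1\mapsto a\cdot1$, $a\in\mathcal A$. In particular it commutes with complex conjugation.

### 6.1 Finding the polynomials

We first show that $\varphi(M_0)=M_0'$. Let $G_n$ be the span of the elements $t^is^j\cdot1$ with $i\le n$. Because the critical values are distinct, every polynomial in $x$ is congruent modulo $\mathfrak a$ to a polynomial in $q$. Using $t\mathfrak a\subset M_0$ and induction, we get $M_n=G_n+M_0$.

Since $M_0$ is finitely generated over $\mathbb C[s]$, we can choose $n$ with $\varphi(M_0)\subset M_n'$. For $v\in M_0$ we then have
$$t^n\varphi(v)\in\varphi(G_n+M_0)\subset M'_n.$$
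By Proposition 6(ii), this forces $\varphi(v)\in M_0'$. The same argument applies to $\varphi^{-1}$.

### 6.2 Finding the degrees, dimension and coordinates

The isomorphism $\varphi$ must match the summands in (7). So there is a bijection $y\mapsto y'$ from $Y$ to $Y'$ such that $\psi_y=\psi'_{y'}$ as functions of $s$, and $I'_{y'}\circ\varphi$ is a constant multiple of $I_y$. Hence
$$\langle\varphi(v)\rangle'_{y'}=\langle v\rangle_y\qquad(v\in N).\tag{11}$$

Call the largest power of $s$ in these series the *growth* of $v$. By Lemma 5(i) and (6), the smallest positive growth in $M_0$ is $1/D$. So $D=D'$. The largest power of $s$ in the $\psi_y$ is $E/D$, so $E=E'$.

The elements of $M_0$ with growth at most $1/D$ are exactly the classes of affine functions. By (1) and (6), no nonzero affine function has class zero, because $D+E-2\ge2$. Thus $\varphi$ maps the affine functions of one model bijectively onto those of the other, fixing 1. It follows that $d=d'$, and that $\varphi(x)=T(x')$ for an invertible affine map $T$. This map is real, since $\varphi$ commutes with conjugation.

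Use $T$ to change coordinates in the second model, so that $\varphi(x_j)=x_j$. Since $\langle x\rangle_y=ry+O(1)$, equation (11) gives $y'=y$. It remains to show that $q'=q$ and $V'=V+\text{const}$.

### 6.3 Finding the leading forms

On $Y$ we have $Q=Q'=1$. The equality of the $\psi_y$ gives $U=U'$ on $Y$, and so $\tau_y=\tau'_y$. There are four cases.

- **$E\ge4$ and $D\ge2$.** By (1), $Q=Q'$. So $\nabla U=\tau_y\nabla Q=\nabla U'$ on $Y$, and (1) gives $U=U'$.

- **$E\ge4$ and $D=1$.** Again $Q=Q'$ and $\nabla U=\nabla U'$ on $Y$. Choose coordinates with $Q=x_1$. By (1), $U-U'=\sum_{j\ge2}\ell_j\,\partial_jU$ with linear forms $\ell_j$. Differentiate in $x_2,\dots,x_d$ at a point of $Y$. The Hessian of $U$ in these variables is invertible by (N2), so every $\ell_j$ vanishes on $Y$. By (1), $U=U'$.

- **$E=2$ and $D\ge3$.** By (1), $U=U'$. Here $\nabla U(y)\neq0$, so $\tau_y\ne0$ and $\nabla Q=\nabla Q'$ on $Y$. By (1), $Q=Q'$.

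- **$E=D=2$.** The forms $Q$ and $U$ can be diagonalized together. By (N2), $Y$ consists of a basis of eigenvectors and their negatives, with $d$ distinct eigenvalues $\tau_y$. All four forms are diagonal in this basis, so their values on $Y$ give $Q=Q'$ and $U=U'$.

### 6.4 Finding the lower-order terms

Adjust a constant so that $V(0)=V'(0)$. Suppose that, for some $k\ge1$, the differences $q'-q$ and $V'-V$ have degrees at most $D-k$ and $E-k$. Let $h$ and $g$ be their parts of exactly those degrees, taken as zero for a negative degree. Then
$$\Phi'-\Phi=u^k\Theta+O(u^{k+1}),\qquad\Theta(\xi)=\xi_t\,h(\xi_x)-g(\xi_x).$$
Let $H_y$ be the Hessian of $\Phi(\cdot,0)$ at $(y,\tau_y)$. The saddle points of the two models differ by
$$\xi'_y(u)-\xi_y(u)=-u^kH_y^{-1}\nabla\Theta(y,\tau_y)+O(u^{k+1}).$$

In the construction of $I_y$, we have $\langle\xi\rangle_y=\xi_y(u)+u^{E/2}\langle z\rangle_y$. The part of the exponent that depends on $z$ is
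$$\sum_{n\ge2}\frac{u^{(n-2)E/2}}{n!}\,\partial_\xi^n\Phi(\xi_y(u),u)[z,\dots,z].$$
It differs between the models by $O(u^k)$, and so does $\langle z\rangle_y$. Since $E/2\ge1$, we get
$$\langle\xi\rangle'_y-\langle\xi\rangle_y=-u^kH_y^{-1}\nabla\Theta(y,\tau_y)+O(u^{k+1}).$$

The left side is zero by (11), because $\varphi$ fixes the classes of $x_1,\dots,x_d$ and $t$. So $\nabla\Theta(y,\tau_y)=0$, which means
$$h(y)=0,\qquad\nabla g(y)=\tau_y\nabla h(y)\qquad(y\in Y).$$
By (1), first $h=0$ and then $\nabla g=0$. With our choice of constant, $g=0$. Induction on $k$ gives $q'=q$ and $V'=V$, and proves Proposition 7. ∎

## 7. Comparing two distributions

We now prove Theorem 1 by applying Proposition 7 to each kind of data. The constant $C$ is absorbed by rescaling one homomorphism.

### 7.1 On an interval

Restrict the homomorphism (2) to the interval. A nonzero density is not killed by a nonzero polynomial in $s$, so Proposition 7 applies. This proves case (a).

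### 7.2 In an infinite tail

By (N2), if $Q$ is semidefinite then it is definite. So if the upper tail is infinite, $Q$ takes positive values. Put
$$\bar F_P(s)=\int_{q>s}P\,e^{-V}dx.$$
After rescaling $x$ by $r$, this is a Laplace integral with large parameter $r^E$, whose phase and boundary depend smoothly on $u$.

The minimum of $U$ on the real set $\{Q\ge1\}$ is attained at finitely many real points of $Y$. At each of them $\tau_y>0$, and the Hessian along the boundary is positive definite by (N2). Laplace's method for a nondegenerate boundary minimum [13, ch. 8] gives a contribution $e^{-\psi_y}$ times a full asymptotic series in $1/r$. For $P=1$, its leading coefficient is positive. The rest of the domain contributes exponentially less.

These $\psi_y$ are distinct real polynomials without constant term. So one of them, $\psi$, is eventually smaller than the others by at least a positive multiple of $r$. Hence every $\bar F_P$ has an asymptotic expansion in $e^{-\psi}K$.

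Let $\chi(s)=\prod_c(s-c)$, over the critical values of $q$. Then $\chi(q)P\in\mathfrak a$, and integrating (3) from $s$ to $\infty$ gives $\chi(s)p_P(s)=\bar F_{\tilde P}(s)$ for a polynomial $\tilde P$. By induction, all derivatives of all $p_P$ have expansions in $e^{-\psi}K$. So these expansions can be differentiated term by term.

Taking expansions in (2) is therefore a homomorphism $\widetilde M\to e^{-\psi}K$. It sends 1 to minus the derivative of the expansion of $\bar F_1$, which is nonzero. Under (b), the two models have the same $\psi$ as a function of $s$, and proportional expansions of $\bar F_1$. Proposition 7 proves case (b).

### 7.3 In a finite tail

If $q$ is bounded below, then $Q$ is positive definite by (N2). By (N1), the minimum $m$ is attained at a single nondegenerate critical point. The analytic Morse lemma shows that, for small $\epsilon$, the probability $\Pr(q(x)<m+\epsilon)$ is $\epsilon^{d/2}$ times a convergent power series with positive constant term. For a generalized chi-square, the first term is the ellipse approximation of [1].

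Under (c) the two expansions are proportional. Since they converge, (a) holds on an interval starting at $m$. This proves case (c).

### 7.4 Through the moments

Let $s$ act on $\mathbb C[[t]]$ as $d/dt$. By integration by parts,
$$t^kP\mapsto t^k\sum_{n\ge0}\frac{t^n}{n!}\int Pq^ne^{-V}dx$$
is a homomorphism on $\widetilde M$. It sends 1 to the moment series. If a polynomial $\eta(s)$ kills this series, then $\int\eta(q)q^ne^{-V}=0$ for all $n$. Hence $\int\lvert\eta(q)\rvert^2e^{-V}=0$, so $\eta=0$. Proposition 7 proves case (d), and Theorem 1 follows. ∎

### 7.5 Against degenerate models

Finally we prove Corollary 3. The coefficients $\theta$ with $V(0)=0$, $U$ positive definite and $\deg q\le D$ form a convex open set. The moments $\mu_n(\theta)$ of $q(x)$ are analytic on it. Choose a largest family of moments whose differentials are independent somewhere, and call the resulting map $\mu_*$. It is a submersion almost everywhere, so it pulls null sets back to null sets.

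Near any regular point of $\mu_*$, every moment is an analytic function of $\mu_*$. Cover the regular points by countably many charts $O_i$ whose images are open cubes, with $\mu_n=h_{in}\circ\mu_*$ on $O_i$. For each pair $i,j$, the sequences $(h_{in})_n$ and $(h_{jn})_n$ agree either on the whole intersection of the cubes or only on a null set.

Discard the preimages of these null sets. Discard also the preimage of the critical values of $\mu_*$, which is null by Sard's theorem, and the algebraic set of section 2.2.

Let $\theta$ be a remaining model, and let $\theta'$ have the same moments. Both are regular points, and they lie in charts with the same moment functions. Choose nondegenerate models $\theta'_n\to\theta'$. Since $\mu_*$ is a submersion at $\theta$, for large $n$ there are nondegenerate models $\theta_n\to\theta$ with the same moments as $\theta'_n$.

By Theorem 1(d), $\theta_n$ and $\theta'_n$ are related by an affine map $T_n$. It carries the mean and covariance of one hidden vector to those of the other, so the $T_n$ and their inverses are bounded. A subsequential limit is an equivalence between $\theta$ and $\theta'$. ∎

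## 8. Conclusion

We showed that the inverse map from a generalized chi-square distribution to its multinormal and quadratic extends to nondegenerate polynomial models of every dimension and degree. The hidden density need not be known, and one interval or one tail expansion carries as much information as the whole distribution. Within this class, the far tail of a single observed variable therefore reveals how many hidden variables there are, and whether they are normal.

These are statements about exact data, and they leave several questions open: (i) how the error of recovery grows when the data are noisy or the tail expansion is truncated, (ii) whether a nondegenerate model can share its distribution with a degenerate model of a different size, other than by adding redundant coordinates, and (iii) how to classify the coincidences among degenerate models, such as the two cubics in the introduction.
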